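# There Is No Single Crossover in RLVR: How Often pass@k Can Reverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained by reinforcement learning with verifiable rewards (RLVR) often beats its base at small sampling budgets and loses at large ones. How many times can the verdict change, as the budget grows or as training continues? Liu's shared-strategy theory bounds the number of crossings without regard to their size, and asserts a single crossing when training preserves the difficulty order of the prompts. We count the crossings that exceed a margin $\varepsilon$. An explicit inequality, with a nearly matching converse, limits their sizes. Up to budget $K$ their maximum number is $(2/\pi^2+o(1))\lambda\ln(K/\lambda)$, where $\lambda=\ln\frac1{\varepsilon\ln K}$ and $1\ll\lambda\ll K$. An order-preserving tilt of two strategies attains this maximum under both of Liu's assumptions, so the single-crossing claim is false and these hypotheses cannot improve the bound. Along training, two strategies never recover a loss. With $M\ge3$ strategies, pass@$k$ can reverse $\Theta(M\log k\log(1/\varepsilon))$ times over a wide range of margins, and we find the sharp constant for $M=3$. Three strategies also realize any finite table of wins and losses across checkpoints and suitably scaled budgets.

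## 1 Introduction

After RLVR, a language model typically leads its base at pass@1 and trails it at large $k$ [3]. Longer training has been reported to keep the trained model ahead [4]. Liu [1] studies both observations in a model where training exponentially tilts a distribution over strategies shared by all prompts. There, the number of pass@$k$ crossings is at most the number of sign changes in the difference of two success CDFs.

That bound counts crossings of every size, while an evaluation sees only those that exceed its error bars. It also concerns one checkpoint at a time. We determine how far it can be improved once a margin is required, and we ask the same question along training.

**Contributions.**

- **The crossing inequality (Theorem 1).** Alternating gaps between two pass@$k$ curves have weighted sum at most one. The weights are explicit, and a converse holds up to a square-root factor.
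- **The count in the budget (Theorems 2 and 3).** We find the maximum number of crossings, with its leading constant. Two strategies attain it without changing the order of the prompts. This refutes Theorem 3(d) of [1].
- **The count in training time (Theorem 4).** We bound the number of reversals over an unlimited run and construct runs of matching order.
- **Arbitrary win–loss tables (Theorem 5).** Three strategies produce any finite pattern across checkpoints and large budgets.

## 2 Model and results

**Setup.** We use the model of [1]. An *instance* consists of a distribution on finitely many prompts $x$, success probabilities $q_{xj}\in[0,1]$ for strategies $j=1,\dots,M$, and a base policy $w_0$ in the interior of the simplex. Write
$$p_x(w)=\sum_jw_jq_{xj},\qquad f_j=\mathbb E_x\,q_{xj},\qquad \mathrm{Pass}_k(w)=1-\mathbb E_x(1-p_x(w))^k .$$
We call $f_j$ the fitness of strategy $j$, and $1-\mathrm{Pass}_k$ the failure rate.

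**The RLVR update.** At time $\tau\ge0$ the policy is $w_{\tau,j}\propto w_{0,j}e^{\tau f_j}$. Unless all fitnesses agree, pass@1 increases strictly with $\tau$.

**Comparison objects.** Let $\Delta_k(\tau)=\mathrm{Pass}_k(w_\tau)-\mathrm{Pass}_k(w_0)$. To compare two arbitrary models, take any *pair* $(\mu_0,\mu_1)$ of laws of per-prompt success on $[0,1]$, and set
$$\Delta_k=\int(1-p)^k\,d(\mu_0-\mu_1)(p).$$

A function *alternates with margin* $\varepsilon$ at $t_0<\dots<t_m$ if its values there exceed $\varepsilon$ in absolute value and consecutive values have opposite signs. We count this as $m$ crossings. For $0<\varepsilon<1$, define:

- $X(K,\varepsilon)$, the largest number of such crossings of $k\mapsto\Delta_k$ on $\{1,\dots,K\}$, over all pairs;
- $Y(M,k,\varepsilon)$, the largest number for $\tau\mapsto\Delta_k(\tau)$ on $[0,\infty)$, over all instances with $M$ strategies.

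We write $a\ll b$ for $a/b\to0$.

### 2.1 Assumptions

Our upper bounds need no assumptions. Our constructions satisfy both assumptions of [1].

**Assumption 1 (Exclusive specialization).** For each strategy, some prompt of positive mass can be solved by that strategy and by no other.

**Assumption 2 (Fine coverage).** Any strategy that can solve a prompt of minimal base success has $f_j<\mathrm{Pass}_1(w_0)$.

An instance is *admissible* if it satisfies both. It is *order-preserving* if $p_x(w_\tau)$ ranks the prompts in the same strict order at every $\tau\ge0$.

### 2.2 Statements

**Theorem 1 (Crossing inequality).** For budgets $k_1<\dots<k_n$, put
$$W_i=\prod_{j\ne i}\frac{k_i+k_j}{|k_i-k_j|},\qquad D_i=\sum_{j=1}^n\sqrt{\min\{k_i/k_j,\;k_j/k_i\}}\in[1,n].$$

(a) *(Bound.)* Every pair satisfies $\big|\sum_i(-1)^iW_i\Delta_{k_i}\big|\le1$. In particular, if the gaps alternate in sign, then
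$$\sum_{i=1}^nW_i\,|\Delta_{k_i}|\le1.\tag{1}$$

(b) *(Converse.)* If real numbers $d_i$ satisfy $\sum_i\sqrt{2\pi D_i}\,W_i|d_i|\le1$, then some pair has $\Delta_{k_i}=d_i$ for all $i$.

(c) *(Tightness.)* For each $n$, the constant 1 in (1) is the best one valid for all budgets. The order $\sqrt{D_i}$ in (b) cannot be lowered.

**Theorem 2 (Two strategies imitate every pair).** Let a pair have $\Delta_1>0$. For every $K$ and $\delta>0$, there are an admissible order-preserving instance with two strategies and a time $\tau$ such that $|\Delta_k(\tau)-\Delta_k|<\delta$ for all $k\le K$.

**Theorem 3 (Crossings in the budget).** The maximum $X(K,\varepsilon)$ is always attained by an admissible order-preserving instance with two strategies. If $\lambda=\ln\frac1{\varepsilon\ln K}$ satisfies $1\ll\lambda\ll K$, then
$$X(K,\varepsilon)=\Big(\frac2{\pi^2}+o(1)\Big)\,\lambda\,\ln\frac K\lambda .$$

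**Theorem 4 (Crossings in training time).**

(a) *(Two strategies.)* If $M=2$ and $\Delta_k(\tau)<0$, then $\Delta_k(\tau')<0$ for all $\tau'>\tau$.

(b) *(Upper bound.)* For all $M\ge3$, $k$ and $\varepsilon$,
$$Y(M,k,\varepsilon)\le6M+\frac4{\pi^2}(M-2)\ln\frac{16k}\varepsilon\,\ln\frac8\varepsilon .$$

(c) *(Lower bound.)* Suppose $\varepsilon\ln k\to0$ and $k\varepsilon^2\to\infty$. Uniformly in $M\ge3$, admissible instances give
$$Y(M,k,\varepsilon)\ge\Big(\frac2{\pi^2}-o(1)\Big)(M-2)\ln(k\varepsilon^2)\,\ln\frac1{\varepsilon\ln k}.$$

(d) *(Three strategies.)* If $k\to\infty$ and $\ln\ln k\ll\ln\frac1\varepsilon\ll\ln k$, then
$$Y(3,k,\varepsilon)=\Big(\frac2{\pi^2}+o(1)\Big)\ln k\,\ln\frac1\varepsilon .$$

Parts (b) and (c) give $Y=\Theta(M\ln k\ln\frac1\varepsilon)$ for large $k$ and $k^{-1/3}\le\varepsilon\le(\ln k)^{-2}$. In the range of (d) they differ by a factor $2+o(1)$. We do not determine the leading constant for $M\ge4$.

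**Theorem 5 (Every table occurs).** Fix positive integers $\kappa_1<\dots<\kappa_n$, times $0<\tau_1<\dots<\tau_r$, and signs $\sigma_{il}\in\{\pm1\}$. There is $\varepsilon>0$ such that, for every large integer $A$, some admissible instance with three strategies has
$$\sigma_{il}\,\Delta_{A\kappa_i}(\tau_l)>\varepsilon\qquad\text{for all }i,l.$$

**What is new, and why it matters.** Specialization, fine coverage, order preservation and the tilt together place no robust restriction on one measured pair of curves, beyond a gain in pass@1. The real limit on repeated crossings is (1), which holds for any two models. The strategy model does restrict a whole training run: by Theorem 4(b), many reversals require many strategies.

## 3 The cost of a crossing

### 3.1 Order preservation does not give uniqueness

Take three equally likely prompts whose success rates move from $(0.001,\,0.1,\,0.2)$ to $(0.01,\,0.02,\,0.9)$. Their order is unchanged, yet
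$$\Delta_1\approx0.21,\qquad\Delta_{16}\approx-0.13,\qquad\Delta_{256}\approx0.23 .$$
Theorem 2 reproduces these signs with an admissible tilt. This contradicts Theorem 3(d) of [1], whose proof tacitly assumes that an increasing map crosses the diagonal at most once.

### 3.2 The inequality and the count

**Argument for Theorem 1.** The numbers $\pm2W_i$ are the nonconstant coefficients of a Müntz–Legendre polynomial in $1-p$. We show that this polynomial stays in $[-1,1]$ and integrate it against $\mu_0-\mu_1$. For the converse, we build a signed measure that changes the gap at one listed budget and no other, and bound its mass.

**Argument for Theorem 3.** On a logarithmic scale, $\ln W_i$ is the energy of one particle in a repelling system. Convexity makes equal spacing asymptotically optimal, and spacing $a$ costs about $\pi^2/(2a)$ per particle. Budgets below $\lambda$ contribute negligibly because they must be integers.

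Theorem 1 and its tightness example also settle the two extreme cases. For fixed $\varepsilon$ and large $K$, we have $X=\lceil1/\varepsilon\rceil-2$. For fixed $K$ and small $\varepsilon$, we have $X=K-1$.

## 4 One constant, two axes

**Why the constant repeats.** Pass@$k$ is a bounded analytic function of $\ln k$ in a strip of half-width $\pi/2$. It has the same property as a function of $\rho\tau$, where $\rho$ is the range of the fitnesses, and this strip does not shrink as $k$ grows. At any moment, only strategies of non-negligible weight contribute to $\rho$. Integrating their range over the entire run gives $O(M\ln(k/\varepsilon))$.

**Why three strategies suffice.** While a middle strategy dominates, a weaker one fades and a stronger one grows. The prompts of the weaker strategy become harder at the same logarithmic speed at which those of the stronger become easier. If difficulties are log-uniform, the two effects cancel. A ripple in the difficulty density survives the cancellation and makes pass@$k$ oscillate. Each of the $M-2$ middle strategies supplies one such episode.

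**What remains permanent.** Liu's forced crossover [1, Theorem 3(c)] applies to all our admissible instances: at each $\tau>0$, the base wins for all sufficiently large $k$. Theorems 4 and 5 show that a loss at a fixed budget can nevertheless disappear and return many times.

## 5 Published grids, and a diagnostic

The weights depend only on the evaluation grid. For the grid $1,4,16,64,256$ used in [1,5],
$$W\approx(1.964,\ 3.248,\ 3.568,\ 3.248,\ 1.964),\qquad\sum_i\sqrt{2\pi D_i}\,W_i<53 .$$
Hence no pair crosses four times on this grid with margin $0.072$. On the other hand, each of the 16 sign patterns that begin with a gain occurs with margin $0.018$ in an admissible order-preserving instance. That is more than twice the loss of $0.008$ read as a crossover in [1]. Observing a single crossing therefore does not confirm a prediction of these hypotheses.

On the grid $1,2,4,\dots,256$ the weights sum to about $298$, so eight crossings cannot have margin $0.0034$.

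## 6 Related work

**The phenomenon and the debate.** Yue et al. [3] and Zhou [5] document the reversal, and ProRL [4] reports gains from prolonged training. Barakat et al. [6] analyze conflict between pass@1 and pass@$k$ gradients. Jeong [7] gives conditions under which the effect of temperature is ordered across budgets.

**Mathematical tools.** Müntz–Legendre polynomials are studied in [8]. For $k_i=i$, our Lemma 1 is the classical bound $|P_n|\le1$ for Legendre polynomials. We know no reference for general exponents. Our proof combines Jacobi's description of least squares as an average of interpolants (see [9]) with the zero counting behind the Chebyshev–Markov–Stieltjes inequalities [10].

The constant $2/\pi^2$ comes from classical analysis. It appears in Zolotarev's problem [11] and in the damping of log-periodic signals by the Laplace transform [12]. Comparison with Blaschke products, used in Lemma 3, is standard in the theory of widths [13]. Gao, Li and Wellner [14] bound the bracketing entropy of Laplace transforms.

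Analyticity alone gives $X\le\frac2{\pi^2}\ln(4K)\ln(8/\varepsilon)+O(1)$. Theorem 3 also accounts for the finite prompt mass and for integer budgets, and supplies a matching construction.

## 7 Closest work

**Liu [1].** The model, both assumptions and the forced crossover come from this paper. Its tightness construction places crossings in separate decades of $k$ and gives no estimate of their size. Our results give the sharp relation between number, size and budget, realize it inside the model, and treat training time.

**Yang [2].** This paper, cited in [1] under a different title, develops statistical certificates for crossovers. It also states a general sign-change bound and a single-crossing theorem. The latter assumes a single interior fixed point and is unaffected by our examples.

# Appendix: proofs

## A Proof of Theorem 1 (crossing inequality)

**Lemma 1.** The function $y(s)=(-1)^n+2\sum_i(-1)^{n-i}W_ie^{-k_is}$ satisfies $|y|\le1$ on $[0,\infty]$.

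*Proof.* Let $B_j(z)=\prod_{i\le j}\frac{z-k_i}{z+k_i}$. Define $y_j$ and $\phi_j$ by their Laplace transforms,
$$\widehat y_j=\frac{B_j(z)}z,\qquad\widehat\phi_j=\frac{\sqrt{2k_j}}{z+k_j}B_{j-1}(z).$$
Then $y_0=1$, and partial fractions give $y_n=y$.

The function $\phi_j$ is a combination of $e^{-k_1s},\dots,e^{-k_js}$. It is orthogonal in $L^2(0,\infty)$ to $e^{-k_is}$ for $i<j$, since $\widehat\phi_j(k_i)=0$. It has norm one by Plancherel. So the $\phi_j$ form an orthonormal basis of $\mathcal E=\operatorname{span}\{e^{-k_is}\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$.

Comparing transforms gives
$$y_{j-1}(s)-y_j(s)=\sqrt{2k_j}\int_0^s\phi_j,\qquad y_{j-1}(s)+y_j(s)=\frac{2\phi_j(s)}{\sqrt{2k_j}}.$$
Multiply these identities and sum over $j$. For fixed $s$ and $\chi=\mathbf 1_{[0,s]}$, the result is
$$1-y(s)^2=2(\Pi\chi)(s).$$
It remains to show that $(\Pi\chi)(s)\ge0$.

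A nonzero element of $\mathcal E$ has at most $n-1$ real zeros. So for distinct nodes $u=(u_1,\dots,u_n)$, a unique $P_u\in\mathcal E$ interpolates $\chi$. With $J(u)=\det(\phi_j(u_l))$, we claim that
$$\Pi\chi=\frac1{n!}\int_{(0,\infty)^n}P_u\,J(u)^2\,du.\tag{2}$$
By Cramer's rule, the $j$th coefficient of $P_u$ is $J_j/J$, where $J_j$ has $\chi$ in place of $\phi_j$. Expanding determinants gives Andréief's identity, $\frac1{n!}\int\det(\psi_a(u_l))\det(\phi_b(u_l))\,du=\det(\langle\psi_a,\phi_b\rangle)$. Hence $\frac1{n!}\int J_jJ=\langle\chi,\phi_j\rangle$, which is (2).

Order the nodes and put $u_{n+1}=\infty$, where $P_u$ vanishes. If $s<u_1$, then $P_u=0$. Otherwise let $u_r\le s<u_{r+1}$. By Rolle's theorem, the nonzero function $P_u'\in\mathcal E$ has $r-1$ zeros in $(u_1,u_r)$ and $n-r$ zeros beyond $u_{r+1}$. It can have no others. Thus $P_u$ falls monotonically from 1 to 0 on $[u_r,u_{r+1}]$, and $P_u(s)\ge0$. Now apply (2). $\square$

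**(a) Bound.** Put $s=-\ln(1-p)$. Integrating $y$ against $\mu_0-\mu_1$ gives $2\sum_i(-1)^{n-i}W_i\Delta_{k_i}$. By Lemma 1 this has absolute value at most 2. $\square$

**(b) Converse.** Fix $i$, let $\kappa_j=k_j/k_i$, and define
$$H_0(z)=\frac{4z}{(1+z)^2},\qquad H_i(z)=H_0(z)\prod_{j\ne i}\frac{z-\kappa_j}{z+\kappa_j}.$$
Then $|H_i(1)|=1/W_i$, and $H_i$ vanishes at $0$ and at every $\kappa_j$ with $j\ne i$. It is the Laplace transform of a real, exponentially decaying function $g_i$.

Write $\|F\|^2=\frac1{2\pi}\int_{\mathbb R}|F(\mathrm it)|^2dt$. Direct integration gives $\|H_0\|=\|H_0'\|=2$. On the imaginary axis, each factor $\frac{z-\kappa}{z+\kappa}$ has modulus one and derivative of modulus $2\kappa/(t^2+\kappa^2)$. The product of this derivative with $H_0$ has norm at most $4\sqrt\kappa$, because $|H_0(\mathrm it)|\le4|t|$. It also has norm at most $4/\kappa$, because the derivative is at most $2/\kappa$. By Plancherel,
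$$\|g_i\|_2=2,\qquad\|sg_i\|_2=\|H_i'\|\le2+4(D_i-1)\le4D_i .$$

Cauchy–Schwarz with weight $c^2+s^2$, optimized over $c$, gives Carlson's inequality $\|g\|_1^2\le\pi\|g\|_2\|sg\|_2$ on the half-line. So $\|g_i\|_1\le2\sqrt{2\pi D_i}$.

The signed measure
$$d\nu=\sum_i\frac{d_i}{H_i(1)}\,k_i\,g_i(k_is)\,ds$$
has Laplace transform $d_i$ at $k_i$, total mass zero, and total variation at most 2. Its positive and negative parts therefore have the same mass, at most 1. Add a common atom to make both probability measures, and map them by $p=1-e^{-s}$ to obtain $\mu_0$ and $\mu_1$. $\square$

**(c) Tightness.** Take $k_i=R^{2i}$ and $n$ equally likely prompts. On prompt $i$, give one model success $R^{1-2i}$ and the other $R^{-1-2i}$, alternating the better model. As the integer $R$ grows, $W_i\to1$ and the gaps tend to $\pm1/n$ with alternating signs.

Next take $k_i=i$ and $d_1=\dots=d_{n-1}=0$. The shifted Chebyshev polynomial in $1-p$ is bounded by 1 and has leading coefficient $2^{2n-1}$. Integrating it shows that any realizable $d_n$ has $|d_n|\le2^{2-2n}$. Since $W_n=\frac12\binom{2n}n\le4^n/(2\sqrt{\pi n})$ and $n/2\le D_n\le n$, realizability forces $\sqrt{D_n}\,W_n|d_n|\le2/\sqrt\pi$, with $D_n\to\infty$. $\square$

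## B Proof of Theorem 2 (two strategies)

Choose strictly increasing sequences $(a_x)_{x\le N}$ and $(b_x)_{x\le N}$ in $(0,1)$ whose empirical laws converge weakly to $\mu_0$ and $\mu_1$ as $N\to\infty$. Take $0<\eta<1/2$ and $0<\zeta<\min(a_1,b_1)$. Use the base $w_0=(1-\eta,\eta)$ and $N+2$ equally likely prompts with rows
$$(\zeta\eta,0),\quad(0,\zeta),\quad(a_1,b_1),\ \dots,\ (a_N,b_N).$$

Since $\Delta_1>0$, we have $f_2>f_1$ for large $N$. So $w_{\tau,2}$ increases from $\eta$ toward 1. At every time,
$$\zeta\eta\,w_{\tau,1}<\zeta\,w_{\tau,2}<\min(a_1,b_1),$$
and the prompts are strictly ranked in the order listed.

The first two rows give Assumption 1. Only strategy 1 solves the hardest prompt, and $f_1<\mathrm{Pass}_1(w_0)$, which gives Assumption 2.

Choose $\tau$ with $w_\tau=(\eta,1-\eta)$. As $N\to\infty$ and $\eta\to0$, the base and trained success laws converge weakly to $\mu_0$ and $\mu_1$. So the first $K$ gaps converge. $\square$

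## C Proof of Theorem 3 (crossings in the budget)

**Attainment.** Take a pair with the maximum number of crossings. Margins are strict, so small perturbations keep these crossings. If $\Delta_1<0$, swap the two laws. If $\Delta_1=0$, mix a small atom at 0 into $\mu_0$ and an equal atom at 1 into $\mu_1$. Now apply Theorem 2.

For the asymptotics, put $\ell=\ln(K/\lambda)\to\infty$ and
$$V(t)=\ln\coth(t/2)=2\sum_{j\text{ odd}}\frac{e^{-jt}}j .$$
This function is positive, decreasing and convex, with $\int_0^\infty V=\pi^2/4$. With $t_i=\ln k_i$, we have $\ln W_i=\sum_{j\ne i}V(|t_i-t_j|)$. Fix $\theta\in(0,1)$.

**Lower bound.** Let $a=\pi^2/(2\theta\lambda)$, $k_1=1$ and $k_{i+1}=\lceil e^ak_i\rceil$. Then $k_n\le\sum_{j=0}^{n-1}e^{aj}\le(e^{an}-1)/a$. So $k_n\le K$ for
$$n=\Big\lfloor\frac{\ln(1+aK)}a\Big\rfloor\sim\frac{2\theta}{\pi^2}\lambda\ell .$$
Consecutive $t_i$ differ by at least $a$. Hence
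$$\ln W_i\le2\sum_{r\ge1}V(ra)\le\frac{\pi^2}{2a}=\theta\lambda,\qquad D_i\le1+\frac4a .$$
For $d_i=2\varepsilon(-1)^{i-1}$, the sum in Theorem 1(b) is
$$O\big(\varepsilon\ln K\cdot\lambda^{3/2}e^{\theta\lambda}\big)=O\big(\lambda^{3/2}e^{-(1-\theta)\lambda}\big)\to0 .$$
Thus $X\ge n-1$ eventually. Let $\theta\to1$.

**Upper bound.** Suppose the bound fails along a subsequence. Discarding the budgets below $\lambda$ loses at most $\lambda=o(\lambda\ell)$ points. So for some $c>2/\pi^2$, there are $n=\lfloor c\lambda\ell\rfloor$ alternating points whose $t_i$ lie in an interval of length $\ell$.

For each $r$, $\sum_{i\le n-r}(t_{i+r}-t_i)\le r\ell$. Put $a=\ell/(\theta n)\to0$. Jensen's inequality gives
$$\frac1n\sum_i\ln W_i\ \ge\ \frac2n\sum_{r<n}(n-r)V\Big(\frac{r\ell}{n-r}\Big)\ \ge\ 2\theta\!\!\sum_{r\le(1-\theta)n}\!\!V(ra)\ \ge\ \frac{2\theta}a\int_a^{(1-\theta)\ell}V .$$
The last expression is $(1-o(1))\,\theta^2c\pi^2\lambda/2$.

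By (1) and the AM–GM inequality, the first expression is at most $\ln\frac1{\varepsilon n}$. This is at most $\lambda$, because eventually $n\ge\ell+\ln\lambda=\ln K$. For $\theta$ close to 1 we have a contradiction. $\square$

## D Proof of Theorem 4 (crossings in training time)

Fitnesses are determined by the prompts. The first lemma lets us prescribe them using one easy prompt.

**Lemma 2 (Completion).** Take a finitely supported law of nonzero rows in $[0,1]^M$, called the *core*. Take also an interior $w_0$, a number $\delta\in(0,1)$, and targets $\frac12\le f_1<\dots<f_M\le\frac34$. Some admissible instance has this base, these fitnesses, and
$$\Big|\mathrm{Pass}_k(w)-\tfrac34-\tfrac14\mathrm{Pass}^{\rm core}_k(w)\Big|\le\delta+(2/3)^k\qquad\text{for all }w,k.$$

*Proof.* Mix into the core a fraction $\delta$ spread over the rows $\zeta e_1,e_2,\dots,e_M$, where $e_j$ are the unit vectors. Let $\bar q$ be the mean row of the mixture. Give the mixture mass $1/4$, and give mass $3/4$ to the row $q_j^*=(4f_j-\bar q_j)/3\in[\frac13,1]$. The fitnesses, the estimate and Assumption 1 follow. For small $\zeta>0$, the row $\zeta e_1$ is the unique hardest one under $w_0$, which gives Assumption 2. $\square$

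Say that $\Phi$ *has rate* $\rho$ if it is real on $\mathbb R$, and holomorphic with $|\Phi|\le1$ on the strip $\rho|\operatorname{Im}\tau|<\pi/2$.

**Lemma 3 (Counting in a strip).** Let $\Phi$ have rate $\rho>0$ and let $c\in[0,1]$. If $c-\Phi$ alternates with margin $\varepsilon/2$ at $n$ points of a bounded interval $I$, then
$$n\le2+\frac2{\pi^2}\big(\rho|I|+\ln4\big)\ln\frac8\varepsilon .$$

*Proof.* We use the following form of Zolotarev's theorem [11, Corollary 3.2 and Theorem 3.3]. For $d\ge1$ and $0<a<b$, some real rational function $B$ of degree at most $d$ is unimodular on the imaginary axis and satisfies
$$|B|\le2\exp\Big(-\frac{\pi^2d}{2\ln(4b/a)}\Big)\quad\text{on }[a,b].$$
Cancelling any poles in the right half-plane by Blaschke factors only lowers $|B|$ there. So we may take $B$ to be a Blaschke product.

In the variable $z=e^{\rho\tau}$, the function $F=(c-\Phi)/2$ is bounded by 1 on the right half-plane. It alternates with margin $\varepsilon/4$ in an interval $[a,b]$ with $\ln(b/a)=\rho|I|$. If the lemma fails, then $d=n-2$ gives $|B|<\varepsilon/4$ on $[a,b]$. So $B-\theta F$ has at least $n-1$ zeros for some $\theta<1$ close to 1.

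Map the half-plane to the unit disc. On circles near the boundary, $|B|>\theta\ge|\theta F|$. Rouché's theorem then allows at most $n-2$ zeros, a contradiction. $\square$

**Lemma 4 (Rate of a tilt).** If the fitnesses of a set of strategies have range $\rho$, then the failure rate of the tilt conditioned on that set has rate $\rho$, for every $k$.

*Proof.* Write $1-p_x=S_0/(S_0+S_1)$, where $S_0=\sum_jw_{0,j}(1-q_{xj})e^{\tau f_j}$ and $S_1=\sum_jw_{0,j}q_{xj}e^{\tau f_j}$, with sums over the set. In the strip, all terms lie in one sector of angle less than $\pi/2$. Hence $S_0+S_1\ne0$ and $\operatorname{Re}(S_0\overline{S_1})\ge0$. Thus $|1-p_x|\le1$. $\square$

Below, we order the strategies so that $f_1\le\dots\le f_M$. We use the elementary bound $|(1-p)^k-e^{-kp}|\le1/k$ on $[0,1]$.

**(a) Two strategies.** The policy $w_\tau$ lies between $w_0$ and $w_{\tau'}$, and $\mathrm{Pass}_k$ is concave. Hence $\Delta_k(\tau)\ge\min\{0,\Delta_k(\tau')\}$. $\square$

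Concavity also excludes the pattern $+,-,+$ about any level. So a tilt of at most two strategies has at most three alternating points about any level.

**(b) Upper bound.** Let $\eta=\varepsilon/(4k)$. Let $b(\tau)$ be the least index with $\sum_{i\le b}w_{\tau,i}>\eta$, and $u(\tau)$ the greatest index with $\sum_{i\ge u}w_{\tau,i}>\eta$. Then $b\le u$. Upper tail masses are nondecreasing under the tilt, so $b$ and $u$ are nondecreasing.

Time therefore splits into at most $2M-1$ intervals on which $(b,u)$ is constant. Call an interval *wide* if $u-b\ge2$. At most $2(M-2)$ intervals are wide.

Conditioning the policy on $\{b,\dots,u\}$ moves it by at most $2\eta$ in total variation. This changes $\mathrm{Pass}_k$ by at most $\varepsilon/2$. An interval that is not wide, or that has $f_u=f_b$, thus contains at most three alternating points. On every other interval $I$, Lemmas 3 and 4 apply with $\rho_I=f_u-f_b$.

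To bound $\sum\rho_I|I|$, fix $1<j<M$ and consider
$$\ln\frac{\sum_{i>j}w_{\tau,i}}{\sum_{i<j}w_{\tau,i}} .$$
Its derivative is the mean fitness above $j$ minus the mean fitness below $j$, which is at least $f_{j+1}-f_{j-1}$. While $b<j<u$, its absolute value is less than $\ln(1/\eta)$. So the duration of that period, multiplied by $f_{j+1}-f_{j-1}$, is at most $2\ln(1/\eta)$.

On a wide interval, $f_u-f_b\le\sum_{b<j<u}(f_{j+1}-f_{j-1})$. Therefore
$$\sum_{I\text{ wide}}\rho_I|I|\le2(M-2)\ln\frac{4k}\varepsilon .$$
Adding the counts over all intervals gives (b). $\square$

**(c) Lower bound.** Fix $\theta\in(0,1)$ and set
$$L=\ln k,\qquad\lambda=\ln\frac1{\varepsilon L},\qquad\omega=\frac{2\theta\lambda}\pi,\qquad h=\ln\frac{C_0}\varepsilon ,$$
where the absolute constant $C_0$ is chosen below. Then $\omega\to\infty$ and $L-2h\sim\ln(k\varepsilon^2)\to\infty$. All implied constants are absolute.

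*Step 1: the difficulty law.* Put
$$\gamma=|\Gamma(1+\mathrm i\omega)|=\sqrt{\frac{\pi\omega}{\sinh\pi\omega}}\ge e^{-\pi\omega/2},$$
and choose $\varphi$ with $e^{\mathrm i\varphi}\Gamma(1+\mathrm i\omega)=\mathrm i\gamma e^{\mathrm i\omega L/2}$. Let $\mu$ be the probability law with density
$$\frac{1+\cos(\omega\ln q+\varphi)}{Zq}\quad\text{on }[1/k,1].$$
The normalizer satisfies $|Z-L|\le2/\omega$.

Define $\psi(v)=\int\exp(-e^vq)\,d\mu(q)$, so that $|\psi'|\le1$ everywhere. For $v\in[h,L-h]$ and $z=e^v$,
$$-Z\psi'(v)=z\int_{1/k}^1e^{-zq}\big(1+\operatorname{Re}(e^{\mathrm i\varphi}q^{\mathrm i\omega})\big)\,dq=1+\gamma\sin\big(\omega(v-\tfrac L2)\big)+O(e^{-h}).$$
Here we extended the integral to $(0,\infty)$, at a cost of at most $2(z/k+e^{-z})$, and used Euler's integral for $\Gamma$. Integrating from $L/2$ gives
$$\psi(v)+\psi(L-v)=\text{const}+\frac{2\gamma}{Z\omega}\cos\big(\omega(v-\tfrac L2)\big)+O(e^{-h}).\tag{3}$$

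*Step 2: the core.* Draw $q\sim\mu$ and an independent uniform residue modulo 3. The row has entry $q$ at the strategies with that residue, and zero elsewhere. Rounding $q$ to a fine grid makes the support finite and changes pass@$k$ by at most $e^{-h}$, uniformly in the policy.

*Step 3: the path.* Consider the policies $w_i(t)\propto\exp\big(it-Li(i-1)/2\big)$ for $i=1,\dots,M$. They satisfy $w_{i+1}/w_i=e^{t-iL}$. For each $2\le j\le M-1$, take the window $t=(j-1)L+v$ with $v\in[h,L-h]$. There,
$$w_{j+1}/w_j=e^{v-L},\qquad w_{j-1}/w_j=e^{-v},\qquad w_j=1-O(e^{-h}).$$
Each further step away from $j$ multiplies the weight by at most $e^{-h}/k$. So all other strategies together change pass@$k$ by $O(e^{-h})$.

The indices $j-1,j,j+1$ cover the three residues. The failure rate of the core in this window is therefore
$$\tfrac13\big[\psi(L)+\psi(v)+\psi(L-v)\big]+O(e^{-h}),\tag{4}$$
and the main term does not depend on $j$.

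*Step 4: the count.* Choose $v_0\in[h,h+\pi/\omega]$ at which the cosine in (3) vanishes. Apply Lemma 2 with base $w(L+v_0)$, fitnesses $f_i=\frac12+\frac i{4M}$, and $\delta=e^{-h}$. The resulting tilt is exactly $w\big(L+v_0+\frac\tau{4M}\big)$. By (3) and (4), in every window,
$$\Delta_k=-\frac\gamma{6Z\omega}\cos\big(\omega(v-\tfrac L2)\big)+O(e^{-h}).$$

Choose $C_0$ so that the error is at most $\varepsilon$. The amplitude divided by $\varepsilon$ is at least $e^{(1-\theta)\lambda}/(12\omega)$, which tends to infinity. So $\Delta_k$ alternates with margin $\varepsilon$ at the extrema of the cosine in $[v_0,L-h]$. Each of the $M-2$ windows contributes at least $\omega(L-2h)/\pi-3$ crossings. Let $\theta\to1$. $\square$

**(d) Three strategies.** The lower bound is (c). For the upper bound, we count alternating points about any level in $[0,1]$, over all real $\tau$, treating the $f_j$ as arbitrary exponents. We may then reverse time and relabel, so assume
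$$\alpha=f_2-f_1\le\beta=f_3-f_2,\qquad\beta>0 .$$

Let $\xi=\varepsilon/16$, and note that eventually $1/k\le\varepsilon/4$. While $w_j\ge1-2\xi$, the failure rate is within $\varepsilon/2$ of
$$\Psi_j(\tau)=\mathbb E_x\exp\Big(-k\sum_iq_{xi}\frac{w_{0,i}}{w_{0,j}}e^{\tau(f_i-f_j)}\Big).$$
This uses $|e^{-z}-e^{-z/w_j}|\le\ln(1/w_j)\le4\xi$ for $z\ge0$. The functions $\Psi_1$ and $\Psi_3$ are monotone, and $\Psi_2$ has rate $\beta$.

The ratio $r=w_3/(w_1+w_2)$ satisfies $(\ln r)'\ge\beta$. It divides time into four intervals.

1. Where $r\le\varepsilon/(4k)$, delete strategy 3. There are at most three alternating points.
2. Where $r\ge1/\xi$, use $\Psi_3$. There are at most two.
3. Where $\xi<r<1/\xi$, Lemma 4 gives rate at most $2\beta$. Rate times length is at most $4\ln(1/\xi)$.
4. The remaining interval $I$ has $\beta|I|\le\ln k$ and $w_3\le\xi$. Split it where $w_1/w_2=\xi^{\pm1}$. Where $w_1/w_2\ge1/\xi$, the function $\Psi_1$ allows two points. Where $w_1/w_2\le\xi$, use $\Psi_2$, of rate $\beta$. The middle part $I'$ has rate $\alpha+\beta$ by Lemma 4, and $\alpha|I'|\le2\ln(1/\xi)$.

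Lemma 3 is thus needed on at most three intervals. Their rates times lengths sum to at most $\ln k+6\ln(1/\xi)=(1+o(1))\ln k$, which proves the bound. $\square$

## E Proof of Theorem 5 (every table occurs)

Put $\tau_0=0$. For $0\le l\le r$, the points
$$z_{il}=\big(\kappa_ie^{-\tau_l/8},\ \kappa_ie^{\tau_l/8}\big)$$
are distinct. Write $\widehat g(u,v)=\iint e^{-au-bv}g(a,b)\,da\,db$.

The exponentials belonging to these points are linearly independent on $[0,1]^2$, so their Gram matrix is invertible. Hence there are $c>0$ and a real function $g$ supported on $[0,1]^2$ such that
$$|g|\le1,\qquad\widehat g(z_{i0})=0,\qquad\widehat g(z_{il})=-c\,\sigma_{il}\quad(l\ge1).$$

The nonnegative density $1+g$ on $[0,R]^2$ has transform
$$\frac{(1-e^{-Ru})(1-e^{-Rv})}{uv}+\widehat g(u,v).$$
At $z_{il}$, the first term tends to $\kappa_i^{-2}$ as $R\to\infty$, independently of $l$. Fix a large $R$, normalize, and approximate by a finitely supported law $\mu$ on $(0,R]^2$. For some $\varepsilon>0$, we then have
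$$\sigma_{il}\big(\widehat\mu(z_{i0})-\widehat\mu(z_{il})\big)>8\varepsilon\qquad\text{for all }i\text{ and all }l\ge1.$$

Take the core with rows $(a/R,\,0,\,b/R)$, where $(a,b)\sim\mu$. Apply Lemma 2 with $w_0\propto(R/A,\,1,\,R/A)$, $f=(\frac12,\frac58,\frac34)$ and $\delta=1/A$. As $A\to\infty$, the success $p$ of a core row at time $\tau_l$ satisfies
$$Ap\to ae^{-\tau_l/8}+be^{\tau_l/8}.$$
So the failure rate of the core at budget $A\kappa_i$ tends to $\widehat\mu(z_{il})$. Therefore
$$\sigma_{il}\,\Delta_{A\kappa_i}(\tau_l)\ \longrightarrow\ \tfrac14\,\sigma_{il}\big(\widehat\mu(z_{i0})-\widehat\mu(z_{il})\big)>2\varepsilon .\qquad\square$$
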